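# Safe Online Learning with Generalized Linear Constraints: The Minimax Regret for Every Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner must satisfy an unknown generalized linear constraint on every round, and it observes the constraint only through noise. Sridharan and Yoo obtained $\sqrt T$ regret when the slope of the link function is bounded above and below. We determine the minimax regret for every non-decreasing link and every horizon. It is given by one explicit formula, up to logarithmic factors in each fixed dimension $d$. Power links produce every exponent between $0$ and $2/3$, and every fixed link gives either $\tilde O(T^{2/3})$ or $\tilde\Omega(T)$ regret. For the logistic link of slope $S$, where the earlier guarantee is exponential in $S$, safety under adversarial contexts costs $\min\{T,S^{(d+1)/2}\}+\sqrt T/S$. Without contexts and with adversarial linear losses, the minimax regret is $\sqrt T$ plus the one-dimensional case of the formula, up to factors polynomial in $d$ and $\log T$.

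## 1 Introduction

A learner that may never violate a constraint has to locate the boundary from the safe side. How fast it can do so depends on the warning it receives as it approaches. Some sensors respond in proportion to the remaining distance. Others saturate, or flatten near the boundary, or trip at a fixed level. In a generalized linear constraint $\sigma(\langle w,a\rangle-b)\le 0$, the link $\sigma$ describes this response.

Sridharan and Yoo [18] give a general algorithm for online learning with unknown constraints, and generalized linear constraints are one of their main examples. If $\underline c\le\sigma'\le\overline c$, their $\sqrt T$ bound carries a factor $\overline c/(b\underline c^2)$. It says nothing when the slope vanishes somewhere, and it is exponentially large for a steep logistic link. Their lower bound is asymptotic and separates only linear from sublinear regret.

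We determine how far this guarantee can be improved in its dependence on the horizon and the link. Two effects govern the answer. First, the boundary need not be the best place to measure, so the learner should sometimes retreat from it. Second, when the link responds only near the boundary, a safe measurement examines only a thin cap of the plausible parameters. The caps must be removed one after another, and adversarial contexts make them numerous.

**Key Contributions**

- We define an explicit quantity $H_d(T)$ for every non-decreasing link, with no continuity or slope assumption.
- We prove that every safe learner has regret at least $H_d(T)$, and we give a safe algorithm that attains it. Both statements hold up to logarithms and factors depending only on $d$ and $b$, uniformly over links (Theorem 4.5).
- We evaluate $H_d$ for general, smooth, power and logistic links (Section 5).
- Without contexts and with adversarial linear losses, we show that the minimax regret is $H_1(T)+\sqrt T$, up to factors polynomial in $d$, $1/b$ and $\log T$ (Theorem 6.2).

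## 2 Related Works

**Online Learning with Unknown Constraints.** For linear constraints, Chaudhary and Kalathil [5] obtained $\tilde O(T^{2/3})$ regret. Sridharan and Yoo [18] and Hutchinson, Chen and Alizadeh [10] reached $\tilde O(\sqrt T)$ by scaling an optimistic action into a pessimistic set. We keep that template and change the scaling and the version space. The nonlinear results of [18], and those of Dragazis and Pacchiano [7] for bandits, go through the eluder dimension [16]. We use the pigeonhole argument of [16], but we count only caps at the ends of the version space.

**Nonlinear Links without Safety Constraints.** In logistic bandits, the smallest slope can be removed from the leading term of the regret [2, 9]. Flat parts of a link can still cause long initial phases [6, 15] and exponential eluder dimension [11]. These works do not restrict where the learner may measure.

**Caps and Contextual Search.** Packing caps on an enlarged convex body is the method of Dudley [8] and Bronshteyn and Ivanov [3]. Liu, Paes Leme and Schneider [12] use the volume of an enlarged version space as a potential in contextual pricing. Lemma 4.2 combines these ideas.

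**Information Before a Violation.** Our lower bound starts from a standard change of measure, stopped at the first unsafe action. Saligrama [17] uses this principle to prove linear regret in safe control. We apply it to a continuum of alternatives and choose the contexts so that each measurement informs on few of them.

## 3 Setup and Preliminary

The action set $\mathcal A$ is a compact convex subset of the unit ball $B^d$ and contains $0$. A context is a $d\times d$ matrix of operator norm at most one. The constraint is
$$f^\star(a,x)=\sigma(\langle w^\star,xa\rangle-b)\le0,\qquad \|w^\star\|\le1 .$$
The learner knows $b\in(0,1/3]$ and $\sigma$, but not $w^\star$. A *link* is any non-decreasing $\sigma:\mathbb R\to[-1,1]$ such that $\sigma(y)\le0$ exactly when $y\le0$.

On each round $t=1,\dots,T$:

- Knowing the past, the adversary chooses a context $x_t$ and a 1-Lipschitz loss $\ell_t$. It reveals $x_t$.
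- The learner plays a possibly random action $a_t\in\mathcal A$.
- The learner observes $\ell_t$ and $z_t=f^\star(a_t,x_t)+\xi_t$, where the $\xi_t$ are independent standard normals.

As in [18], $\mathrm{Regret}_T$ is measured against the best fixed action that is safe on all rounds. The context-free case $x_t=I$ is the generalized linear example of [18].

### 3.1 Additional Notation

Put $\theta^\star=w^\star/b$ and $g(s)=\sigma(b(s-1))$. Then $f^\star(a,x)=g(\langle\theta^\star,xa\rangle)$, and safety means $\langle\theta^\star,xa\rangle\le1$. An action has *depth* $u$ under $\theta$ if $\langle\theta,xa\rangle=e^{-u}$.

Write $\mathrm{wid}_K(y)=\max_{p,q\in K}\langle p-q,y\rangle$. Fix $\delta\in(0,1/50]$, and let $\Lambda=\log(dT/(b\delta))$ and $\alpha=(d+1)/2$. The letter $C$ denotes absolute constants.

### 3.2 Minimax Regret

A number $R$ is *achievable* if, for every $\mathcal A$, some learner has the following guarantee. For every $w^\star$ and every adversary, with probability at least $1-\delta$, all its actions are safe and $\mathrm{Regret}_T\le R$. The minimax regret is the infimum of the achievable numbers. We consider three versions.

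- $\mathfrak M^{\rm fix}$: adversarial contexts, and an arbitrary loss that is known and the same on every round. This isolates the cost of safety.
- $\mathfrak M^{\rm adv}$: adversarial contexts and adversarial losses.
- $\mathfrak M^{\rm lin}$: no contexts and adversarial linear losses.

### 3.3 The Complexity of a Link

**Definition 3.1.** For $u>0$ and $\rho\in(0,1]$, let $G(u,\rho)=g(e^{-u})-g(e^{-u-\rho})\in[0,1]$. For an integer $k\ge1$, with the convention $1/0=\infty$, set
$$J_k(u,\rho)=\frac{\min\{1,u+\rho\}}{G(u,\rho)^2}\Big(1+\frac\rho u\Big)^{(k+1)/2},\qquad \Gamma_k(\rho)=\inf_{u>0}J_k(u,\rho),$$
$$H_k(T)=\sup_{0<\rho\le1}\min\{T\rho,\ \Gamma_k(\rho)\}.$$

To read the formula, suppose the boundary is known to accuracy $\rho$. Tolerating this uncertainty costs $T\rho$. Alternatively, the learner can test depth $u$ against depth $u+\rho$. A test takes $G^{-2}$ samples, and each sample costs $\min\{1,u+\rho\}$. The last factor in $J_k$ is the number of tests needed in dimension $k$.

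Note that $\Gamma_k(\rho)\ge\rho$, and hence $H_k(T)\ge1$.

## 4 Main Results

We first give the algorithm and its guarantee, and then the matching lower bound. Proofs are in Appendix A.

### 4.1 Algorithm and Upper Bound

The algorithm has a parameter $k$, which equals $d$ in this section. A *scale* is a number $\rho\in\{1/4,1/8,\dots\}$. It is *active* if $\rho\ge1/T$ and $\Gamma_k(\rho)<T\rho$. For each active scale, fix $u_\rho$ with
$$J_k(u_\rho,\rho)\le\min\{2\Gamma_k(\rho),T\rho\}\le 2H_k(T),\tag{1}$$
and put $\eta_\rho=\min\{u_\rho,\rho\}$. Let $N=(24T^3/(b\delta))^d$ and $\beta=8\log(4N/\delta)+13$, so that $\beta\le Cd\Lambda$.

**Algorithm 1.** Start from the version space $\Theta_1=b^{-1}B^d$. On round $t$:

1. Draw a proposal $\tilde a_t$ from an online learning oracle on the optimistic set $O_t=\{a\in\mathcal A:\min_{\theta\in\Theta_t}\langle\theta,x_ta\rangle\le1\}$.
2. Let $M_t=\max_{\theta\in\Theta_t}\langle\theta,x_t\tilde a_t\rangle$. If $M_t\le1$, play $\tilde a_t$.
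3. Otherwise let $\phi_t=x_t\tilde a_t/M_t$ and $W_t=\mathrm{wid}_{\Theta_t}(\phi_t)$. Let $\rho_t$ be the largest scale not exceeding $W_t/4$, or $0$ if $W_t=0$. If $\rho_t$ is not active, play $\tilde a_t/M_t$.
4. If $\rho=\rho_t$ is active, the round is a *test*. With $u=u_\rho$ and $\eta=\eta_\rho$, draw $U_t$ uniformly from $[0,\eta/2]$ and play
$$a_t=e^{-(u-\eta+U_t)}\,\tilde a_t/M_t .$$

The version space changes only after tests. On a test, the mean feedback under $\theta$ is
$$m_t(\theta)=\mathbb E_{U_t}\,g\big(e^{-(u-\eta+U_t)}\langle\theta,\phi_t\rangle\big).$$
Let $F_t(\theta)$ be $m_t(\theta)$ clipped to the interval $[g(e^{-u-\rho}),g(e^{-u})]$. With $L_t(\theta)=\sum_{\text{tests }s\le t}(F_s(\theta)-z_s)^2$, set
$$\Theta_{t+1}=\{\theta\in\Theta_t:L_t(\theta)\le\min\nolimits_{\Theta_t}L_t+\beta\}.$$

The random shift and the clipping make $F_t$ Lipschitz even when the link is discontinuous. We therefore need no regression oracle.

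**Proposition 4.1.** However the proposals are chosen, with probability at least $1-\delta/2$ the following holds for all $t$. We have $\theta^\star\in\Theta_t$, and every $\theta\in\Theta_t$ satisfies
$$\sum_{\text{tests }s<t}(F_s(\theta)-F_s(\theta^\star))^2\le4\beta .$$

Each test gathers evidence against a cap at one end of the version space. The next lemma bounds the number of caps that can be removed in succession.

**Lemma 4.2.** Let $0<\varepsilon\le W$, let $\theta_1,\dots,\theta_n\in rB^d$, and let $y_1,\dots,y_n\in B^d$. If $\varepsilon\le\langle\theta_i-\theta_j,y_i\rangle\le W$ whenever $i<j$, then
$$n\le (Cd)^{2d}\,(W/\varepsilon)^{\alpha}\log(2+r/W).$$

**Theorem 4.3.** Run Algorithm 1 with $k=d$ and any proposals $\tilde a_t\in O_t$. With probability at least $1-\delta/2$, every action played is safe, each $O_t$ contains all actions that are safe on round $t$, and
$$\sum_{t=1}^T\|a_t-\tilde a_t\|\le (Cd/b)^{2d}\Lambda^3H_d(T).$$

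Since the losses are 1-Lipschitz, the regret exceeds that of the proposals by at most this amount.

### 4.2 Lower Bound

In the hard instance every action is safe, but the learner has to establish this. The adversary tracks the alternative parameters that the learner has not yet violated. It always presents a direction in which this convex set has small caps. A cautious action then informs on few alternatives. A bolder action informs on more, but it violates a larger volume of them.

**Theorem 4.4.** For every link and all $d,T\ge1$,
$$\mathfrak M^{\rm adv}\ge\mathfrak M^{\rm fix}\ge\frac{H_d(T)}{20\,(80d)^{\alpha}\log(eT)},\qquad \mathfrak M^{\rm lin}\ge\frac{H_1(T)}{1600\log(eT)} .$$
Moreover, $\mathfrak M^{\rm adv}$ and $\mathfrak M^{\rm lin}$ are at least $\sqrt{T/8}$.

Together, the two theorems give the characterization.

**Theorem 4.5.** For every link and all $d,T\ge 1$, both ratios
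$$\frac{\mathfrak M^{\rm fix}}{H_d(T)}\qquad\text{and}\qquad\frac{\mathfrak M^{\rm adv}}{H_d(T)+\sqrt T}$$
lie between $(Cd)^{-d}\Lambda^{-1}$ and $(Cd/b)^{2d}\Lambda^3$.

These factors do not depend on the link, so the link may vary with $T$.

## 5 Examples

Here $k$ and $b$ are fixed, and $\asymp$ means equality up to constant factors. Proofs are in Appendix B.

### 5.1 General Links

**Corollary 5.1.** Fix a link and let $T\to\infty$.

1. If $\sigma$ is constant on $(-b,0)$, then $H_k(T)=T$. Otherwise $H_k(T)=O(T^{2/3})$.
2. If $\sigma$ has a jump in $(-b,0)$, then $H_k(T)=O(1)$.
3. If $\sigma$ is continuously differentiable and $\sigma'(0)>0$, then for large $T$ we have $H_k(T)\asymp\sqrt T/(b\sigma'(0))$, with constants depending only on $k$.

Thus no link has a regret exponent strictly between $2/3$ and $1$. For smooth links with positive slope, only the slope at the boundary matters in the long run.

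### 5.2 Power Links

**Corollary 5.2.** For $\sigma(y)=\mathrm{sign}(y)\min\{|y|,1\}^p$ with fixed $p>0$,
$$H_k(T)\asymp\begin{cases}1,&p\le1/2,\\ T^{1-1/(2p)},&1/2\le p\le3/2,\\ T^{2/3},&p\ge3/2.\end{cases}$$

For $p<3/2$ the best tests are near the boundary. For $p>3/2$ they are at constant depth.

### 5.3 Logistic Links

**Corollary 5.3.** For $\sigma(y)=\tanh(Sy)$, uniformly over $S,T\ge1$,
$$H_k(T)\asymp\min\{T,S^{(k+1)/2}\}+\sqrt T/S .$$

For this link, the factor $\overline c/(b\underline c^2)$ of [18] equals $\cosh^4(S)/(bS)$. The true dependence on $S$ is polynomial, and steepness reduces the coefficient of $\sqrt T$. With contexts, however, the degree $(d+1)/2$ is unavoidable. The cost of safety is smallest at $S\asymp T^{1/(d+3)}$, and it is nearly linear once $S\ge T^{2/(d+1)}$.

## 6 Extensions

### 6.1 Linear Losses without Contexts

Along a single direction, the constraint can be learned at the one-dimensional price $H_1$. Without contexts the learner chooses its own directions, but adversarial losses may keep moving the best action. The next lemma pays for new directions. The losses can move the best action only by drifting, and a learner that follows the drift gains enough to cover the expense.

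**Lemma 6.1.** Let $O\subseteq B^d$ be compact and nonempty, and let $c\ge0$. There is an online algorithm that outputs finitely supported distributions $p_t$ on $O$ with the following property. For all loss vectors $\ell_t\in B^d$ and all $n\le T$,
$$\sum_{t\le n}\mathbb E_{a\sim p_t}\langle\ell_t,a\rangle-\min_{a\in O}\sum_{t\le n}\langle\ell_t,a\rangle+c\,\Big|\bigcup_{t\le n}\mathrm{supp}\,p_t\Big|\le16d^2\log(eT)\big(\sqrt T+2d^2c\big).$$

We use this oracle in Algorithm 1 with $k=1$, and we refresh the optimistic set only rarely, as in [1, 10]. Proofs are in Appendix C.

**Theorem 6.2.** For every link and all $d,T\ge1$,
$$\frac{H_1(T)+\sqrt T}{C\Lambda}\le\mathfrak M^{\rm lin}\le \frac{Cd^7\Lambda^4}{b}H_1(T)+Cd^3\Lambda^2\sqrt T .$$

For the logistic link the rate is $\min\{T,S\}+\sqrt T$. Contexts therefore raise the term $S$ to $S^{(d+1)/2}$.

## 7 Discussion and Future Work

The formula $H_k$ determines how the regret of safe learning depends on the link and the horizon. It does not determine the best factors in $d$. Our bounds differ by $d^{O(d)}$ with contexts and by a polynomial without them. For well-conditioned links, the upper bound of [18] has better dependence on $d$ than ours.

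For nonlinear losses without contexts, our results place the rate between $H_1+\sqrt T$ and $H_d+\sqrt T$. These agree for power links, but not for steep logistic links. Our algorithms assume a known link, and we have not tried to make them computationally efficient.

## A Proofs from Section 4: Main Results

### A.1 Proofs of Upper Bounds

**Proof of Proposition 4.1.** Consider a test with parameters $\rho,u,\eta$, and write $s=\langle\theta,\phi_t\rangle$. Monotonicity of $g$ and $\eta\le\rho$ give
$$F_t(\theta)=g(e^{-u})\ \text{ if } s\ge e^{-\eta/2},\qquad F_t(\theta)=g(e^{-u-\rho})\ \text{ if } s\le e^{-2\rho}.\tag{2}$$
For $s\ge e^{-2\rho}>1/2$, the mean $m_t$ is a moving average in $\log s$ of a $[-1,1]$-valued function, with window $\eta/2$. It is therefore $4/\eta$-Lipschitz in $\log s$. Since $\|\phi_t\|\le1$, the function $F_t$ is $8/\eta$-Lipschitz in $\theta$ everywhere.

By (1), $\rho^2/u\le J_k(u,\rho)\le T\rho$. Hence $\eta\ge\rho/T\ge T^{-2}$, and $F_t$ is $8T^2$-Lipschitz.

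Let $D_t(\theta)=F_t(\theta)-F_t(\theta^\star)\in[-1,1]$ and $\nu_t=z_t-m_t(\theta^\star)$. Clipping is a projection, so $D_t(\theta)\,(F_t(\theta^\star)-m_t(\theta^\star))\ge0$. Expanding the squares gives
$$L_t(\theta)-L_t(\theta^\star)\ge\sum D_s(\theta)^2-2\sum D_s(\theta)\nu_s,$$
where the sums run over tests $s\le t$.

The function $F_t$ is determined before $U_t$ and $\xi_t$ are drawn. By Hoeffding's lemma, $\mathbb E e^{\lambda\nu_t}\le e^{\lambda^2}$ conditionally on that past. So $\exp(\sum D_s\nu_s/4-\sum D_s^2/16)$ is a supermartingale for each fixed $\theta$.

Take a $\delta/(8T^3)$-net of $\Theta_1$ with at most $N$ points. By Ville's inequality, with probability at least $1-\delta/4$,
$$2\sum D_s\nu_s\le\tfrac12\sum D_s^2+8\log(4N/\delta)$$
for all net points and all $t$. By Markov's inequality, $\sum|\nu_s|\le6T/\delta$ with probability at least $1-\delta/4$. Moving to the nearest net point changes each $D_s$ by at most $\delta/T$. The last display therefore holds for all $\theta$ after adding $13$ to its right side. It follows that
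$$L_t(\theta)-L_t(\theta^\star)\ge\tfrac12\sum D_s(\theta)^2-\beta .$$
Thus $\theta^\star$ is never removed. Any surviving $\theta$ has $L_t(\theta)\le L_t(\theta^\star)+\beta$, which gives the second claim. ∎

**Lemma A.1.** If $K'\subseteq K$ are convex bodies in $\mathbb R^d$ and $\mathrm{vol}\,K'\ge\frac12\mathrm{vol}\,K$, then $\mathrm{wid}_K(y)\le2d\,\mathrm{wid}_{K'}(y)$ for all $y$.

*Proof.* Take $\|y\|=1$, and let $A$ be the largest area of a section of $K$ orthogonal to $y$. The two cones joining this section to the extreme points of $K$ in directions $\pm y$ show that $\mathrm{vol}\,K\ge A\,\mathrm{wid}_K(y)/d$. On the other hand, $\mathrm{vol}\,K'\le A\,\mathrm{wid}_{K'}(y)$. ∎

**Proof of Lemma 4.2.** Let $K_i=\mathrm{conv}\{\theta_i,\dots,\theta_n\}+WB^d$. These bodies are nested, and $\mathrm{wid}_{K_i}(y_i)\le3W$. The maximum of $\langle\cdot,y_i\rangle$ drops by at least $\varepsilon$ from $K_i$ to $K_{i+1}$.

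Split the indices $1,\dots,n-1$ into runs. Start a new run whenever the volume falls below half its value at the start of the current run. There are at most $1+d\log_2(1+r/W)$ runs.

Fix a run with first body $K$. By John's theorem, there are a centered ellipsoid $E$ and a point $p$ with $p+E\subseteq K\subseteq p+dE$. For $i$ in the run, Lemma A.1 gives $h_i:=\max_{q\in E}\langle q,y_i\rangle\le3dW$.

Put $\kappa=\varepsilon/(3dW)$, and let $p_i$ maximize $\langle\cdot,y_i\rangle$ over $K_i$. The set
$$p_i+\{q\in E:\langle q,y_i\rangle>(1-\kappa)h_i\}$$
lies in $K_i+E$ and misses $K_{i+1}+E$. These sets are therefore disjoint subsets of $K+E$, whose volume is at most $(d+1)^d\,\mathrm{vol}\,E$.

A cap of height $\kappa$ in $B^d$ contains a cone of height $\kappa$ and base radius $\sqrt\kappa$. Since $\mathrm{vol}\,B^d\le2\,\mathrm{vol}\,B^{d-1}$, each of our sets has volume at least $\kappa^\alpha\,\mathrm{vol}(E)/(2d)$. So a run has at most $2d(d+1)^d(3dW/\varepsilon)^\alpha$ indices. Multiplying by the number of runs proves the lemma. ∎

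**Proof of Theorem 4.3.** Work on the event of Proposition 4.1. Since $\theta^\star\in\Theta_t$, the set $O_t$ contains every safe action. The action played is $\gamma\tilde a_t$ with $0\le\gamma\le1/\max\{1,M_t\}$, so it lies in $\mathcal A$ and is safe.

*Cost of one round.* Rounds with $M_t\le1$ cost nothing. On the others, $\tilde a_t\in O_t$ implies
$$1-1/M_t\le\min\{1,W_t\}\le8\rho_t .$$
If $\rho_t$ is not active, then $\rho_t\le H_d(T)/T$. Such rounds contribute at most $8H_d(T)$ in total. A test at scale $\rho$ has $\|a_t-\tilde a_t\|\le8\min\{1,u_\rho+\rho\}$.

*Number of tests.* Fix an active scale $\rho$, and abbreviate $u=u_\rho$, $\eta=\eta_\rho$ and $G=G(u,\rho)$. On a test at this scale, the extreme values of $\langle\theta,\phi_t\rangle$ over $\Theta_t$ are $1$ and $1-W_t\le1-4\rho$. We have
$$1-\eta/3\ge e^{-\eta/2},\qquad 1-4\rho+\eta/3\le e^{-2\rho}.$$
By (2), $F_t$ is constant on each of the two caps of $\Theta_t$ of height $\eta/3$ in directions $\pm\phi_t$. The two constants differ by $G$, so one of them is at least $G/2$ away from $F_t(\theta^\star)$.

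Hence there are $y_t\in\{\phi_t,-\phi_t\}$ and a maximizer $\theta_t$ of $\langle\cdot,y_t\rangle$ over $\Theta_t$ such that $|D_t|\ge G/2$ on
$$\mathrm{Cap}_t=\{\theta\in\Theta_t:\langle\theta_t-\theta,y_t\rangle\le\eta/3\}.$$
By Proposition 4.1, $\theta_t$ lies in the caps of at most $16\beta/G^2$ earlier tests at this scale. We can therefore color these tests greedily, with at most $17\beta/G^2$ colors, so that
$$\langle\theta_s-\theta_t,y_s\rangle>\eta/3\quad\text{whenever $s<t$ have the same color.}\tag{3}$$

The left side of (3) is at most $W_s$, and $W_s\le8\rho/b$. Indeed, $W_s<8\rho$ if $\rho<1/4$, and $W_s\le2/b$ always. Apply Lemma 4.2 with $\varepsilon=\eta/3$, $W=8\rho/b$ and $r=1/b$. Since $\rho/\eta\le1+\rho/u$, each color has at most $(Cd/b)^{2d}(1+\rho/u)^\alpha\Lambda$ tests.

The tests at scale $\rho$ thus cost at most $(Cd/b)^{2d}\Lambda^2J_d(u,\rho)$. Now use (1) and sum over the at most $\log_2T$ active scales. ∎

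### A.2 Proofs of Lower Bounds

**Proof of Theorem 4.4.** Clearly $\mathfrak M^{\rm adv}\ge\mathfrak M^{\rm fix}$. Fix $\rho\in(0,1]$ and put $\Gamma=\min\{T\rho,\Gamma_d(\rho)\}$. Suppose that some
$$R<\frac{\Gamma}{20(80d)^\alpha\log(eT)}\tag{4}$$
is achievable with a fixed loss. In particular $R<T\rho/5$. We derive a contradiction.

*Step 1: the instance.* Let $\mathcal A=[0,1]e_1$, identified with $[0,1]$, and let $\ell(a)=1-a$. For $\omega\in B^{d-1}$, the context $x(\omega)$ has first column $(1,\omega)/\sqrt2$ and all other columns zero.

Let $\theta^\star=\sqrt2e_1$. Then $\langle\theta^\star,x(\omega)a\rangle=a$. Every action is safe, and $\mathrm{Regret}_T=\sum_t(1-a_t)$.

The alternatives are indexed by $v=(v_0,v')\in K_1:=[0,1]\times B^{d-1}$:
$$\theta_v=\theta^\star+\tfrac{\sqrt2\rho}{4}(2+v_0,v').$$
They are admissible because $\|\theta_v\|\le5/2\le1/b$. In context $x(\omega_t)$, put
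$$\zeta_t(v)=v_0+\langle v',\omega_t\rangle,\qquad y_t(v)=\tfrac\rho4(2+\zeta_t(v))\in[\rho/4,\rho].$$
Then $\langle\theta_v,x(\omega_t)a\rangle=a(1+y_t(v))$. Let $\mu$ be the uniform probability measure on $K_1$.

Let $K_t$ be the set of $v\in K_1$ for which all actions before round $t$ were safe. It is compact and convex. If it is empty, the adversary takes $\omega_t=0$. Otherwise it picks a maximizer $v^t$ of $v_0+\|v'\|^2/2$ over $K_t$ and sets $\omega_t=(v^t)'$. This rule depends only on past actions, and we use it under every parameter.

Completing the square gives
$$\zeta_t(v^t)-\zeta_t(v)\ge\tfrac12\|v'-\omega_t\|^2\qquad(v\in K_t).$$
In a cap of height $h$, the coordinate $v'$ thus lies in a ball of radius $\sqrt{2h}$. Given $v'$, the coordinate $v_0$ lies in an interval of length $h$. Therefore
$$\mu\{v\in K_t:\zeta_t(v)\ge\zeta_t(v^t)-h\}\le(2h)^\alpha.\tag{5}$$

*Step 2: information is needed against every alternative.* Let $\tau$ be the largest $n\le T$ with $\sum_{t\le n}(1-a_t)\le R$, and put
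$$D_t(v)=g\big(a_t(1+y_t(v))\big)-g(a_t).$$
Fix $v$. Stop the interaction on the first round with $t>\tau$ or $v\notin K_{t+1}$. This can be recognized after $a_t$ is chosen and before $z_t$ is observed. By the chain rule, the KL divergence between the stopped transcripts under $\theta^\star$ and under $\theta_v$ is
$$\tfrac12\,\mathbb E_{\theta^\star}\sum_{t\le\tau}\mathbf 1\{v\in K_{t+1}\}D_t(v)^2 .$$

Consider the event that some action with $t\le\tau$ is unsafe for $\theta_v$. It is determined by the stopped transcript, and its probability under $\theta_v$ is at most $\delta$.

Under $\theta^\star$ its probability is at least $1-\delta$. Indeed, if the regret is at most $R$, then $\tau=T$ and some $a_t$ exceeds $1-\rho/5$. That action has $a_t(1+\rho/4)>1$.

By Pinsker's inequality, the divergence is at least $1/2$. Averaging over $v$ gives
$$\mathbb E_{\theta^\star}\sum_{t\le\tau}\int_{K_{t+1}}D_t^2\,d\mu\ge1.\tag{6}$$

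*Step 3: few surviving alternatives are close to violation.* A round contributes to (6) only if $a_t>0$ and $K_{t+1}\neq\emptyset$. Fix such a round. Then $a_t(1+\rho/4)\le1$, so $1-a_t\ge\rho/5$.

Define $c$ by $a_t(1+\frac\rho4(2+c))=1$, and let $s(v)=c-\zeta_t(v)$. Then $K_{t+1}=\{v\in K_t:s(v)\ge0\}$. Put $q_t=\mu(K_t\setminus K_{t+1})$. We claim that for all $\eta>0$,
$$\mu\{v\in K_{t+1}:s(v)\le\eta\}\le q_t/2+(8d\eta)^\alpha.\tag{7}$$

Let $o=\zeta_t(v^t)-c$. If $o\le3d\eta$, the set in (7) lies in the cap of height $4d\eta$, and (5) applies.

If $o>3d\eta$, use the homothety with center $v^t$ and ratio $o/(o+\eta)$. It maps $K_t\cap\{\zeta_t\ge c-\eta\}$ into $K_t\cap\{\zeta_t\ge c\}$, which has measure $q_t$. The set in (7) then has measure at most
$$\big((1+\eta/o)^d-1\big)q_t\le(e^{1/3}-1)q_t\le q_t/2 .$$

*Step 4: information is paid for in regret.* For $v\in K_{t+1}$, let $u$ be the depth of $a_t$ under $\theta_v$, and let $\bar s=\min\{s(v),1\}$. Then
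$$u=\log\Big(1+\frac{\rho\, s(v)}{4(1+y_t(v))}\Big)\ge\log\Big(1+\frac{\rho\bar s}8\Big)\ge\frac{\rho\bar s}9,$$
so $1+\rho/u\le10/\bar s$.

The true depth $-\log a_t$ lies in $[u,u+\rho]$. Hence $0\le D_t(v)\le G(u,\rho)$ when $u>0$, and $0\le D_t(v)\le 1$ always. Also,
$$\min\{1,u+\rho\}\le\min\{1,-\log a_t\}+\rho\le7(1-a_t).$$
Since $J_d(u,\rho)\ge\Gamma$, these bounds give
$$D_t(v)^2\le\min\{1,\lambda_t\bar s^{-\alpha}\},\qquad\lambda_t:=\frac{10^{\alpha+1}(1-a_t)}{\Gamma}\ge\frac1T .$$

For $r\ge\lambda_t$, the inequality $D_t(v)^2>r$ forces $s(v)\le(\lambda_t/r)^{1/\alpha}$. We integrate over the levels $r\in[0,1]$, using the trivial bound below $\lambda_t$ and (7) above it:
$$\int_{K_{t+1}}D_t^2\,d\mu\le\lambda_t+\frac{q_t}2+(8d)^\alpha\lambda_t\log T\le\frac{q_t}2+(8d)^\alpha\lambda_t\log(eT).$$

On every sample path, $\sum_tq_t\le1$ and $\sum_{t\le\tau}(1-a_t)\le R$. The left side of (6) is therefore at most
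$$\frac12+\frac{10(80d)^\alpha\log(eT)\,R}{\Gamma}.$$
By (4) this is less than one, a contradiction. Taking the supremum over $\rho$ proves the bound on $\mathfrak M^{\rm fix}$.

*Step 5: no contexts.* In any dimension, keep $\mathcal A=[0,1]e_1$, and take $x_t=I$ and the loss $\langle-e_1,a\rangle$. Let $\theta^\star=e_1$ and $\theta_v=(1+\frac\rho4(2+v_0))e_1$ for $v_0\in[0,1]$. This is the experiment above with $d=1$, and it gives the bound on $\mathfrak M^{\rm lin}$.

Finally, take $\mathcal A=[-1,1]e_1$, $w^\star=0$ and $\ell_t(a)=\epsilon_ta$ with independent random signs $\epsilon_t$. The regret equals $\sum_t\epsilon_ta_t+|\sum_t\epsilon_t|$. Its mean is at least $\sqrt{T/2}$ by Khintchine's inequality, and its second moment is at most $4T$. By the Paley–Zygmund inequality, it is at least $\sqrt{T/8}$ with probability at least $1/32>\delta$. ∎

**Proof of Theorem 4.5.** The lower bounds follow from Theorem 4.4. For the upper bounds, we supply proposals for Theorem 4.3.

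For a fixed loss, propose its minimizer over $O_t$. The comparator lies in every $O_t$, so the proposals have nonpositive regret.

For adversarial losses, cover $\mathcal A$ by at most $(3T)^d$ balls of radius $1/T$ with centers in $\mathcal A$. Run exponential weights on the centers, and permanently delete a ball when it misses $O_t$. Propose a point of $O_t$ in the sampled ball. A ball containing $0$ always survives, and so does a ball containing the comparator.

Deletions only decrease the total weight, so the usual regret bound [14] holds against every surviving center. By Azuma's inequality, the proposals have regret at most $C\sqrt{dT\Lambda}$, except with additional probability $\delta/2$. ∎

## B Proofs from Section 5: Examples

Let $\psi(h)=-g(e^{-h})$, so that $G(u,\rho)=\psi(u+\rho)-\psi(u)$. Put $\gamma=(k+1)/2$.

**Proof of Corollary 5.1.** (1) If $\sigma$ is constant on $(-b,0)$, then $G=0$ and $H_k(T)=T$. Otherwise $\psi(u_1)>\psi(u_0)$ for some $0<u_0<u_1$. Cover $[u_0,u_1]$ by $O(1/\rho)$ consecutive intervals of length $\rho$, starting at $u_0$. On one of them $G\gtrsim\rho$. Hence $\Gamma_k(\rho)\lesssim\rho^{-2}$ and $H_k(T)\lesssim T^{2/3}$.

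(2) If $\psi$ jumps at $u_0>0$, take $u=u_0-\min\{\rho,u_0\}/2$. Then $G$ is at least the size of the jump, and $u\ge u_0/2$. So $\Gamma_k$ is bounded.

(3) The function $\psi$ is Lipschitz, say with constant $L$. Put $s=b\sigma'(0)$, and choose $h_0\in(0,1]$ with $s/2\le\psi'\le2s$ on $[0,2h_0]$.

Let $\rho\le h_0$. Taking $u=\rho$ gives $\Gamma_k(\rho)\le2^{\gamma+3}/(s^2\rho)$. Conversely, $J_k\ge1/(4s^2\rho)$ for $u\le h_0$, and $J_k\ge h_0/(L\rho)^2$ for $u>h_0$. Thus $\Gamma_k(\rho)\asymp1/(s^2\rho)$ for small $\rho$. Away from zero, $\Gamma_k$ is bounded by the proof of part (1). Balancing against $T\rho$ proves the claim. ∎

**Proof of Corollary 5.2.** Here $\psi(h)=b^p(1-e^{-h})^p$. There are three ranges.

- If $u\le\rho$, then $G\lesssim\rho^p$ and $J_k\gtrsim\rho^{1-2p}$.
- If $\rho\le u\le1$, then $G\asymp\rho u^{p-1}$ and $J_k\asymp u^{3-2p}\rho^{-2}$.
- If $u\ge1$, then $G\lesssim\rho$ and $J_k\gtrsim\rho^{-2}$.

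So $\Gamma_k(\rho)\asymp\min\{\rho^{1-2p},\rho^{-2}\}$. Maximizing $\min\{T\rho,\Gamma_k(\rho)\}$ gives the three rates. ∎

**Proof of Corollary 5.3.** Here $\psi(h)=\tanh(Sb(1-e^{-h}))$. For $x\ge0$ we have $1-\tanh x\le2e^{-2x}$ and $\tanh'x\le4e^{-2x}$. Hence
$$G(u,\rho)\le4\min\{1,S\rho\}\,e^{-Sb\min\{u,1\}}.$$
For $\rho\le1/S$, this gives $J_k\gtrsim1/(S^2\rho)$. For $\rho\ge1/S$, use also $e^{2Sb\min\{u,1\}}\gtrsim(S\min\{u,1\})^\gamma$ to get $J_k\gtrsim\rho(S\rho)^\gamma$.

Since $\psi'\asymp S$ on $[0,2/S]$, the choice $u=\min\{\rho,1/S\}$ attains both bounds up to constants. The range $\rho\le1/S$ contributes $\sqrt T/S$ to $H_k$, at $\rho=1/(S\sqrt T)$. The range $\rho\ge1/S$ contributes $\min\{T,S^\gamma\}$, at $\rho=1$. ∎

## C Proofs from Section 6: Extensions

We use the following result of Bubeck and Eldan [4]. For a convex body $K$, the function $Z(y)=\log\int_Ke^{\langle y,a\rangle}da$ is self-concordant, and its conjugate is a self-concordant barrier for $K$. Write $\bar a=\nabla Z(y)$ and $\Sigma=\nabla^2Z(y)$. The standard properties of self-concordant functions [13, Section 4.1] then give
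$$\bar a+\Sigma^{1/2}B^d\subseteq K,\tag{8}$$
$$Z(y+h)\le Z(y)+\langle\bar a,h\rangle+\|\Sigma^{1/2}h\|^2\quad\text{if }\|\Sigma^{1/2}h\|\le1/2.\tag{9}$$

**Proof of Lemma 6.1.** Let $K=\mathrm{conv}\,O$. The case of a single point is trivial. Otherwise we work in the affine hull of $K$, so we may assume that $K$ has an interior. Put
$$\lambda=16d\big(\sqrt T+d(d+1)c\big),\qquad\Phi(L)=\lambda\big(Z(-L/\lambda)-Z(0)\big).$$

The algorithm runs in phases. Suppose a phase starts with cumulative loss vector $L$. Take $\bar a$ and $\Sigma$ at $y=-L/\lambda$, and let $Q$ be the convex hull of the points $\bar a\pm\Sigma^{1/2}e_i$. By (8) and Carathéodory's theorem, $Q$ lies in the convex hull of a pool of at most $2d(d+1)$ points of $O$.

During the phase, run online gradient descent on $Q$, and output a distribution on the pool whose mean is the current iterate. With step size $2/\sqrt T$, the regret against $Q$ is at most $2\sqrt T$ at all times [14].

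Let $D$ be the sum of the loss vectors in the phase so far, and let $r=\|\Sigma^{1/2}D\|$. End the phase as soon as $r\ge\lambda/(4\sqrt d)$. The matrix $\Sigma$ is the covariance of a distribution on the unit ball, so one round changes $r$ by at most one. Hence $r\le\lambda/(2\sqrt d)$ throughout.

The loss in the phase is at most
$$\min_{a\in Q}\langle D,a\rangle+2\sqrt T\le\langle D,\bar a\rangle-r/\sqrt d+2\sqrt T .$$
By (9),
$$\Phi(L+D)-\Phi(L)\le-\langle D,\bar a\rangle+r^2/\lambda\le-\langle D,\bar a\rangle+r/(2\sqrt d).$$
Add these two bounds and the charge $2d(d+1)c$ for the pool. The total is at most $\lambda/(8d)-r/(2\sqrt d)$. This is nonpositive for a completed phase, and at most $\lambda/(8d)$ for the unfinished one.

Finally, let $L_n=\sum_{t\le n}\ell_t$, and let $a^\star\in O$ minimize $\langle L_n,\cdot\rangle$. Restricting the integral to $(1-1/T)a^\star+K/T$ gives
$$\Phi(L_n)\ge-\langle L_n,a^\star\rangle-2-\lambda d\log T .$$
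Summing over phases and using $\Phi(0)=0$, we bound the quantity in the lemma by $\lambda/(8d)+2+\lambda d\log T\le\lambda d\log(eT)$. ∎

**Proof of Theorem 6.2.** The lower bound follows from Theorem 4.4.

For the upper bound, run Algorithm 1 with $k=1$ and change step 1 as follows. Let $K_t=\mathrm{conv}\,\Theta_t+B^d/T$. Start a new epoch whenever $\mathrm{vol}\,K_t$ falls below half its value at the start of the current epoch. There are at most $Cd\Lambda$ epochs. In an epoch starting at time $t_0$, draw the proposals from a fresh copy of the algorithm of Lemma 6.1 on $O_{t_0}$. The charge $c$ is specified below.

Work on the event of Proposition 4.1. As before, every action is safe, and the comparator belongs to every $O_{t_0}$.

*Cost of one round.* Suppose $M_t>1$. Since $\tilde a_t\in O_{t_0}$, Lemma A.1 gives
$$M_t-1\le\mathrm{wid}_{K_{t_0}}(\tilde a_t)\le2d\,(M_tW_t+2/T).$$
Hence $1-1/M_t\le\min\{1,2dW_t+4d/T\}\le16d\rho_t+4d/T$. Rounds that are not tests therefore contribute at most $20dH_1(T)$ to $\sum_t\|a_t-\tilde a_t\|$. A test at scale $\rho$ contributes at most $20d\min\{1,u_\rho+\rho\}$.

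*Cost of one proposal.* Fix a point $a$ and an active scale $\rho$, and use the coloring (3). Its construction did not depend on $k$ or on how the proposals were chosen.

Consider the tests of one color with $\tilde a_t=a$ and the same choice of sign in $y_t=\pm\phi_t$. By (3) and $M_t>1$, their values $\langle\theta_t,a\rangle$ are more than $\eta_\rho/3$ apart. If $s$ is the first of these tests, all the values lie in an interval of length $\mathrm{wid}_{\Theta_s}(a)$. This length is at most $8\rho/b$: it equals $M_sW_s\le8\rho/b$ if $\rho<1/4$, and it is at most $2/b$ always.

Counting both signs, each color contains at most $50(1+\rho/u_\rho)/b$ tests with proposal $a$. Multiply by the number of colors and the cost of a test, apply (1), and sum over scales. All tests with proposal $a$ together cost at most
$$c:=Cd^2\Lambda^2H_1(T)/b .$$

*Conclusion.* By Azuma's inequality, except with probability $\delta/2$, the total loss of the proposals exceeds the sum of their conditional means by at most $C\sqrt{T\Lambda}$. In each epoch, Lemma 6.1 bounds the regret of those means plus $c$ times the number of distinct proposals. Therefore
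$$\mathrm{Regret}_T\le Cd\Lambda\cdot d^2\Lambda\big(\sqrt T+d^2c\big)+20dH_1(T)+C\sqrt{T\Lambda}.$$
Substituting the value of $c$ gives the stated bound. ∎
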